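# Critical Intervals and the Average-Case Cost of On-line Speed Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A processor that draws power $s^p$ at speed $s$ must finish each job between its arrival time and its deadline. We study how much energy is lost by scheduling on-line when the jobs are random. Time has $T$ slots, and each possible job interval receives an independent Poisson number of jobs, at arbitrary known rates. Requirements are exponential with mean 1, and $n$ jobs are expected in all.

We show that the loss is governed by the critical intervals of the optimal schedule. One on-line algorithm, for all $p>1$, exceeds the expected off-line optimum by at most the energy of $O_p(\log(n+T))$ jobs per critical interval. Here the intervals are counted in a random half of the instance, and each is priced at its own speed. For $p=2$ the logarithm is necessary. The algorithm is not claimed to run in polynomial time.

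We also count the critical intervals. With $n$ equal slots and job intervals of bounded density, their expected number is $\tilde O(\sqrt n)$, and for $p\ge4/3$ the ratio of expected energies is $1+\tilde O(n^{-2/3})$. For uniformly random job intervals these bounds become $\tilde O(1)$ and $1+\tilde O(1/n)$.

## 1 Introduction

A variable-speed processor saves energy by running as evenly as its deadlines allow. To do so it must anticipate jobs that have not yet arrived. An operating system never knows these jobs, but it may know the statistics of its workload. We ask how close this knowledge can bring it to the optimum.

Yao, Demers and Shenker [19] introduced the model and showed that the optimal schedule is built from a sequence of *critical intervals*. They also began the worst-case analysis of on-line heuristics, which was continued in [2,3,4]. Every deterministic on-line algorithm has competitive ratio at least $e^{p-1}/p$ [3]. At the end of [19], the authors report that random instances seem to have few critical intervals, and they leave this and other average-case questions open.

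Later work has used knowledge of the workload in several ways. Gaujal, Girault and Plassart [6] compute optimal on-line policies by dynamic programming and compare them numerically with off-line solutions. Nakahira, Ferragut and Wierman [16] find optimal distributed policies for random arrivals. Bamas et al. [1] give guarantees in terms of the error of a predicted instance. In on-line resource allocation, logarithmic or polylogarithmic regret is known in models with a fixed number of resources and identically distributed requests [10,12]. In speed scaling, every time interval is a separate constraint, and the arrivals need not be stationary. We know of no earlier bound that, for arbitrary arrival rates, ties the on-line loss to the structure of the optimal schedule.

In this paper we give such a bound, and the relevant structure is the set of critical intervals. Section 2 defines the model: Poisson arrivals at known rates on $T$ slots, with exponential requirements. In Section 3 we prove an exact formula for the energy that randomness adds to the off-line optimum, in terms of critical intervals alone.

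Section 4 describes an on-line algorithm, and Section 5 proves our main result. The algorithm's expected excess over the optimum is the energy of $O_p(\log(n+T))$ jobs per critical interval of a random half of the instance, with no condition on the rates. The same numerical bound holds for Poisson workloads with the same means and requirements in $[0,1]$. For $p=2$ we give a matching lower bound. In Section 6 we count critical intervals for workloads of bounded density. Section 7 lists open problems.

The proof of the main result has two steps. A schedule with $k$ critical intervals has a description of $O(k\log(n+T))$ bits. Hence a fresh random instance almost exactly fills that schedule with probability at least $(n+T)^{-O(k)}$. We then force this unlikely event to happen, on-line, by slightly misreporting the requirements of the arriving jobs. The energy this costs is proportional to the logarithm of the inverse probability.

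The first step is a compression argument in the spirit of [11]. The second adapts the transport and infimum-convolution inequalities of Marton [13], Maurey [14] and Talagrand [18]. Such inequalities are known for Poisson processes [7], and Beigi et al. [5] observe that Talagrand's Gaussian transport can be carried out on-line. Our counting identity is an analog of the degrees-of-freedom formula of Meyer and Woodroofe [15].

## 2 The Model

Time is the interval $[0,1)$, cut into $T$ half-open *slots* of arbitrary positive lengths. A *region* is a union of slots. A *window* is a nonempty region that is an interval. Each job has a window and a requirement, and it may be preempted.

Jobs with the same window can be merged, so an *instance* is a nonnegative vector $x=(x_w)$ indexed by windows. For a set $\mathcal S$ of windows, $x(\mathcal S)$ is their total requirement. For a region $U$, $x(U)$ is the total over the windows contained in $U$.

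A *profile* is a speed function $\sigma\ge0$ that is constant on each slot. We say that $x$ *fits* $\sigma$ if it can be completed without exceeding this speed. This holds exactly when

$$x(U)\le\int_U\sigma\quad\text{for every region }U, \tag{1}$$

and then the earliest-deadline policy completes it (see [9]). The energy of $\sigma$ is $\int\sigma^p$, where $p>1$, and $\mathrm{OPT}(x)$ is the least energy of a profile that $x$ fits. Averaging a speed function over each slot preserves (1) and does not increase the energy, so it suffices to consider profiles.

A *workload* is an instance $m$ whose total $n=\sum_w m_w$ is at least 1.

**Definition.** For $\tau>0$, the random instance $X^\tau$ is generated as follows. Each window $w$ independently receives a Poisson number of jobs with mean $m_w/\tau$. The requirements are independent exponential variables with mean $\tau$.

Thus $\mathbf E X^\tau=m$ for every $\tau$. The input is $X=X^1$. We also use $Z=X^2$, which is distributed as a random half of $X$ with the surviving requirements doubled.

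An *on-line algorithm* knows $m$ and learns $x_w$ at the left endpoint of $w$. It must meet all deadlines. We write $\mathrm{ALG}(x)$ for its energy. Windows are processed in a fixed order consistent with their left endpoints. The letter $C$ denotes a constant that depends only on $p$ and may change between occurrences.

## 3 The Off-line Optimum

We use the characterization from [19] in the following form (see also [4]). The optimal profile $s$ of $x$ is unique and does not depend on $p$. In an optimal schedule, the work of a window $w$ is executed only at speed $s_w=\min_{t\in w}s(t)$. Consequently, the work done during the region $U_\lambda=\{s>\lambda\}$ is exactly the work of the windows contained in $U_\lambda$.

Let $\mathcal S(A,B)$ be the set of windows contained in $A$ but not in $B$. It follows that, for every region $A$,

$$x(\mathcal S(U_\lambda,A))\ge\lambda|U_\lambda\setminus A|,\qquad x(\mathcal S(A,U_\lambda))\le\lambda|A\setminus U_\lambda|. \tag{2}$$

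A family of windows is *laminar* if any two are nested or disjoint. The *core* $I^\circ$ of a member $I$ is $I$ with all smaller members removed. Its *group* $\mathcal G_I$ consists of the windows contained in $I$ but in no smaller member.

**Definition.** The *critical intervals* of $x$ are the connected components of the regions $U_\lambda$, $\lambda\ge0$. We write $K(x)$ for their number, and

$$K_p(x)=\sum_{I\text{ critical}}s_I^{\,p-1},\qquad \kappa_p(\tau)=\mathbf E\,K_p(X^\tau).$$

These are the intervals found by the algorithm of [19], drawn on the original time axis, when ties are broken toward longer intervals. They form a laminar family. The group of $I$ is executed in $I^\circ$ at speed $s_I=x(\mathcal G_I)/|I^\circ|$, so

$$\mathrm{OPT}(x)=\sum_I x(\mathcal G_I)\,s_I^{\,p-1}.$$

Thus $K_p(x)$ is the energy of one unit job per critical interval, each run at that interval's speed.

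**Lemma 3.1 (Duality).** *For every instance $x$ and profile $\sigma$,*
$$\mathrm{OPT}(x)\ge p\sum_w x_w\sigma_w^{p-1}-(p-1)\int\sigma^p .$$

*Proof.* Integrate $s^p\ge p\sigma^{p-1}s-(p-1)\sigma^p$, and note that $\int\sigma^{p-1}s\ge\sum_w x_w\sigma_w^{p-1}$. □

**Lemma 3.2 (Counting).** *Let $\psi$ be continuous and nondecreasing on $[0,\infty)$, piecewise smooth on $(0,\infty)$, and of polynomial growth. If job $j$ of $X^\tau$ has requirement $R_j$ and optimal speed $s_j$, then*
$$\mathbf E\sum_{I\text{ critical}}s_I\psi'(s_I)=\mathbf E\sum_j (R_j/\tau-1)\psi(s_j).$$

*Proof.* Condition on the windows of the jobs. The requirement vectors with a given family of critical intervals are described by finitely many linear inequalities, and on this set the speeds are linear. The optimal profile is also continuous in the requirements. Hence $s_j$ is continuous and piecewise linear. Almost everywhere, with $I$ the critical interval whose group contains job $j$,

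$$\frac{\partial s_j}{\partial R_j}=\frac1{|I^\circ|},\qquad \frac{\partial\,\mathrm{OPT}}{\partial R_j}=p\,s_j^{p-1}. \tag{3}$$

It follows that $\sum_jR_j\,\partial\psi(s_j)/\partial R_j=\sum_Is_I\psi'(s_I)$. For an exponential $R$ with mean $\tau$, integration by parts gives $\mathbf E[Rg'(R)]=\mathbf E[(R/\tau-1)g(R)]$. Apply this to each job. □

**Theorem 1.** *For every workload, every $p>1$ and every $\tau>0$,*
$$\mathbf E\,\mathrm{OPT}(X^\tau)=\mathrm{OPT}(m)+p(p-1)\int_0^\tau\kappa_p(u)\,du .$$

*Proof.* Let $F(\tau)$ be the left side, and let $N_w$ be the number of jobs with window $w$. Given these numbers, the expected optimum is proportional to $\tau^p$ and is polynomially bounded in the $N_w$. We may therefore differentiate the Poisson sum term by term:

$$F'(\tau)=\frac p\tau\,\mathbf E\,\mathrm{OPT}-\frac1\tau\sum_w\mathbf E\big[(N_w-m_w/\tau)\,\mathrm{OPT}\big].$$

Let $\mathrm{OPT}^{-j}$ be the optimum without job $j$. Since $N_w$ is Poisson, the sum of $\mathrm{OPT}^{-j}$ over the jobs with window $w$ has expectation $(m_w/\tau)\,\mathbf E\,\mathrm{OPT}$. So the sum over $w$ above equals $\mathbf E\sum_j(\mathrm{OPT}-\mathrm{OPT}^{-j})$. By (3) and the identity $\mathbf Eg(R)-g(0)=\tau\,\mathbf Eg'(R)$, this equals $\tau\,\mathbf E\sum_jps_j^{p-1}$.

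Since $\mathrm{OPT}=\sum_jR_js_j^{p-1}$, Lemma 3.2 gives

$$F'(\tau)=p\,\mathbf E\sum_j(R_j/\tau-1)s_j^{p-1}=p(p-1)\kappa_p(\tau).$$

Finally, as $\tau\to0$ we have $X^\tau\to m$ in every $L^q$ with $q<\infty$, so $F(\tau)\to\mathrm{OPT}(m)$. □

## 4 An On-line Scheduler

The algorithm uses two on-line procedures. The first replaces the arriving requirements by nearby virtual ones with a prescribed global property. The second decides how much work a processor with a fixed profile can accept.

### 4.1 Steering

We measure the distance between requirements by $h(a,b)=(\sqrt a-\sqrt b)^2$. This function is jointly convex and homogeneous of degree one, hence subadditive. It also satisfies

$$h(a,c)\le2h(a,b)+2h(b,c),\qquad h(a,b)\le|a-b|,\qquad (a-4b)_+\le4h(a,b). \tag{4}$$

A *penalty* is a nonnegative convex Lipschitz function on a nonnegative orthant. Call a pair $(A,A')$ of nonnegative integrable random variables *good* if every penalty $V$ on $[0,\infty)$ satisfies

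$$\mathbf E\min_{y\ge0}\big[V(y)+\tfrac1{14}h(A,y)\big]\le-\ln\mathbf E\,e^{-V(A')}. \tag{5}$$

**Lemma 4.1 (Steering).** *Let $(A_i,A'_i)$, $1\le i\le d$, be independent good pairs, and let $V$ be a penalty in $d$ variables. There are $Y_i\ge0$, each a function of $A_1,\dots,A_i$ only, such that*
$$\mathbf E\Big[V(Y)+\tfrac1{14}\sum_ih(A_i,Y_i)\Big]\le-\ln\mathbf E\,e^{-V(A')}.$$

*Proof.* Put $V_d=V$ and

$$V_{i-1}(y_1,\dots,y_{i-1})=\mathbf E\min_{y\ge0}\big[V_i(y_1,\dots,y_{i-1},y)+\tfrac1{14}h(A_i,y)\big].$$

Partial minimization of a jointly convex function preserves convexity, so each $V_i$ is a penalty. By (5) and downward induction,

$$V_i(y_1,\dots,y_i)\le-\ln\mathbf E\,e^{-V(y_1,\dots,y_i,A'_{i+1},\dots,A'_d)}.$$

Let $Y_i$ be the least minimizer in the recurrence, given $Y_1,\dots,Y_{i-1}$ and $A_i$. The expectation in the lemma is then $V_0$. □

**Lemma 4.2.** *For every window $w$, the pair $(X_w,Z_w)$ is good.*

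*Proof.* We first treat a single job. Let $A=BR$ and $A'=2B'R$. Here $R$ is exponential with mean 1, and $B,B'$ are Bernoulli variables with means $q$ and $q/2$, independent of $R$.

Given $V$, let $Q$ be the law whose density with respect to the law of $A'$ is proportional to $e^{-V}$. Let $\Delta$ be the relative entropy of $Q$ with respect to that law. Then

$$-\ln\mathbf E\,e^{-V(A')}=\mathbf E_QV+\Delta .$$

We can write $Q$ as the law of $2B''R'$, where $B''$ is Bernoulli with some mean $r$ and $R'>0$ is independent of it. Relative entropy is at least the squared Hellinger distance, so the chain rule gives

$$\Delta\ge h(q/2,r)+r\,\mathrm{KL}(R'\,\|\,R). \tag{6}$$

Talagrand's inequality [18] states that a standard Gaussian vector $g$ can be coupled with any random vector $g'$ so that $\mathbf E|g-g'|^2\le2\,\mathrm{KL}(g'\|g)$. Apply it in the plane, with $g'$ rotationally symmetric and $|g'|^2/2$ distributed as $R'$. Since $|g|^2/2$ is distributed as $R$, we obtain a coupling with $\mathbf Eh(R,R')\le\mathrm{KL}(R'\|R)$.

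Independently of $(R,R')$, couple $B$ and $B''$ monotonically. Put $G=2\,\mathbf E[B''\mid B]$ and $Y=GR'$. Jensen's inequality gives $\mathbf EV(Y)\le\mathbf E_QV$. By (4) and homogeneity,

$$\mathbf Eh(A,Y)\le2\,\mathbf Eh(B,G)+4r\,\mathbf Eh(R,R').$$

We claim that $\mathbf Eh(B,G)\le7h(q/2,r)$.

- If $r\le q$, then $G=(2r/q)B$, and $\mathbf Eh(B,G)=2h(q/2,r)$.
- If $r>q$, then $\mathbf Eh(B,G)=2h(q/2,q)+2(r-q)$. On the other hand, $h(q/2,r)\ge h(q/2,q)+(1-2^{-1/2})(r-q)$, and $2/(1-2^{-1/2})<7$.

With (6) we get $\mathbf Eh(A,Y)\le14\Delta$. This proves (5) for a single job.

Next, a sum of independent good pairs is good. To see this, apply Lemma 4.1 to $V(y_1+\dots+y_d)$ and use the subadditivity of $h$.

Finally, add $d$ single-job pairs with $q=m_w/d$ and let $d\to\infty$. The two sums converge in distribution to $X_w$ and $Z_w$. The minimum in (5) is a nonnegative continuous function of $A$, and $e^{-V}$ is bounded and continuous. By Fatou's lemma, (5) holds in the limit. □

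### 4.2 Admission

The *deficiency* of $x$ for a profile $\sigma$ is

$$\mathrm{def}_\sigma(x)=\max_U\Big[x(U)-\int_U\sigma\Big],$$

where $U$ may be empty. It is a penalty, it is monotone in $x$, and it satisfies $\mathrm{def}_\sigma(x)\le\mathrm{def}_\sigma(y)+\sum_w(x_w-y_w)_+$.

A processor with profile $\sigma$ *admits greedily* if, from each window in turn, it accepts as much work as it can while the accepted vector still fits $\sigma$. It executes the accepted work by earliest deadline, at speed $\sigma$, and it idles when it has none.

**Lemma 4.3 (Admission).** *A processor that is offered $x$ and admits greedily rejects at most $\mathrm{def}_\sigma(x)$ work.*

*Proof.* Let $a$ be the accepted vector, and call $U$ tight if $a(U)=\int_U\sigma$. Every window with rejected work lies in a tight region. Since $a(U\cup U')+a(U\cap U')\ge a(U)+a(U')$, a union of tight regions is tight. So one tight region $U$ contains all such windows, and the rejected work is $x(U)-\int_U\sigma$. □

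### 4.3 The Algorithm

Let $I$ be a member of a laminar family, with nonempty core. For $c\ge0$, let $\mathcal B_I(c)$ be the set of instances supported on $\mathcal G_I$ that have total $c$ and fit the profile $(c/|I^\circ|)\mathbf 1_{I^\circ}$. This set is convex. It is nonempty, because all the work may be given to the window $I$.

Let $V_I^c(y)$ be the $\ell_1$ distance from the restriction of $y$ to $\mathcal G_I$ to the set $\mathcal B_I(c)$. This is a penalty. Since $\mathcal B_I(c)=c\,\mathcal B_I(1)$,

$$|V_I^c-V_I^{c'}|\le|c-c'|. \tag{7}$$

The algorithm takes as a parameter an instance $z$, called the *plan*. Let $\sigma$ be the optimal profile of $z$. For each critical interval $I$ of $z$, put $V_I=V_I^c$ with $c=\sigma_I|I^\circ|$. Note that $V_I(z)=0$.

**Algorithm [Steered-Plan]**

On learning $X_w$, do the following. If $w$ is in no group of $z$, set $X'_w=0$ and go to step 3. Otherwise let $w\in\mathcal G_I$.

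1. Compute $Y_w$ by Lemma 4.1, applied to $V_I$ and the pairs $(X_v,Z_v)$, $v\in\mathcal G_I$.

2. Offer $Y_w$ to a simulated processor with profile $\sigma_I\mathbf 1_{I^\circ}$. Let $Y'_w$ be the amount admitted, and put $X'_w=\min(X_w,4Y'_w)$. Whenever the simulation runs $w$, execute real work of $w$ at speed $\sigma_IX'_w/Y'_w$. We call the result the *main schedule*.

3. Offer the leftover $L_w=X_w-X'_w$ to auxiliary processors $0,1,2,\dots$, each of which passes on what it rejects. Processor $i$ has profile $4\cdot2^i\,\mathbf 1_{\{\sigma\le2^i\}}$.

All admissions are greedy. The real speed is the sum of the speeds of the main schedule and the auxiliary processors.

The main schedule completes $X'_w$ units of each window. Step 3 terminates, because for large $i$ processor $i$ can finish all the work released so far within any one slot. Hence the algorithm is on-line and meets all deadlines on every input.

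## 5 Analysis of Steered-Plan

We first show that a plan drawn from the distribution of $Z$ has two useful properties with probability at least $1/2$. We then bound the energy used with such a plan. Put $M=3(n+T)$.

### 5.1 Typical Plans

For a plan $z$ with optimal profile $\sigma$, write $U_\lambda=\{\sigma>\lambda\}$. Let $k_\lambda$ be the number of its critical intervals with $\sigma_I>\lambda$, and put

$$\Lambda_I=-\ln\mathbf E\,e^{-V_I(Z)}.$$

For a region $U$, let $D_{U,\lambda}(x)$ be the deficiency of $x$ for the profile $\lambda\mathbf 1_{[0,1)\setminus U}$, after the windows contained in $U$ are deleted. Put $\pi(U,\lambda)=\Pr[D_{U,\lambda}(Z)=0]$. Let $s_{\max}$ be the maximum optimal speed of $Z$.

**Definition.** The plan $z$ is *typical* if its total is at most $8n$ and, for every $\lambda>0$,

$$\sum_{I:\,\sigma_I>\lambda}\Lambda_I\le7k_\lambda\ln M, \tag{8}$$

$$-\ln\pi(U_\lambda,\lambda)\le4k_\lambda\ln M+8\Pr[s_{\max}>\lambda]. \tag{9}$$

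**Lemma 5.1 (Compression).** *A plan distributed as $Z$ is typical with probability at least $1/2$.*

*Proof.* The total exceeds $8n$ with probability at most $1/8$.

A *sketch* $S$ of size $k\ge1$ is a laminar family of $k$ windows with nonempty cores, together with an integer $c_I\in[0,8n]$ for each member. There are at most $M^{3k}$ sketches of size $k$. An instance $y$ *matches* $S$ if $\sum_{I\in S}V_I^{c_I}(y)\le k$. Call $S$ *rare* if $Z$ matches it with probability below $M^{-5k}$. The plan matches some rare sketch with probability at most $\sum_{k\ge1}M^{-2k}\le1/35$.

Suppose the plan has total at most $8n$ and matches no rare sketch. Fix $\lambda$ with $k=k_\lambda\ge1$, and take the critical intervals with $\sigma_I>\lambda$. Their cores and groups are the same within this subfamily as within the whole family. Give them the integers $c_I=\lfloor\sigma_I|I^\circ|\rfloor$.

By (7), the plan matches this sketch. So $Z$ matches it with probability at least $M^{-5k}$, and in that event $\sum_IV_I(Z)\le2k$, again by (7). The groups are disjoint, so the variables $V_I(Z)$ are independent. Therefore

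$$\sum_{I:\,\sigma_I>\lambda}\Lambda_I=-\ln\mathbf E\,e^{-\sum_IV_I(Z)}\le2k+5k\ln M,$$

which gives (8).

For (9), fix a region $U$ and a threshold $\theta$. The events $\{D_{U,\lambda}(Z)=0\}$ increase with $\lambda$. Hence the union of those with probability below $\theta$ has probability at most $\theta$. Take $\theta=M^{-4c}$ if $U$ has $c\ge1$ components, and $\theta=1/8$ if $U$ is empty. At most $M^{2c}$ regions have $c$ components. So, except with probability $1/35+1/8$, the condition $D_{U,\lambda}(z)=0$ implies $\pi(U,\lambda)\ge\theta$, simultaneously for all $U$ and $\lambda$.

The optimal schedule of $z$ shows that $D_{U_\lambda,\lambda}(z)=0$. If $U_\lambda$ is nonempty, it has at most $k_\lambda$ components, and (9) follows. If it is empty, then $\pi=\pi(\emptyset,\lambda)\ge1/8$, and $-\ln\pi\le8(1-\pi)=8\Pr[s_{\max}>\lambda]$.

The failure probabilities add to less than $1/2$. □

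### 5.2 The Energy Bound

Fix a typical plan $z$. Integrating (8) against $d(\lambda^{p-1})$ gives

$$\sum_I\sigma_I^{p-1}\Lambda_I\le7K_p(z)\ln M. \tag{10}$$

For each critical interval $I$, put

$$\Theta_I=V_I(Y)+\tfrac1{14}\sum_{w\in\mathcal G_I}h(X_w,Y_w).$$

Lemmas 4.1 and 4.2 give $\mathbf E\Theta_I\le\Lambda_I$.

**Lemma 5.2.** *For each critical interval $I$ of the plan,*
$$\sum_{w\in\mathcal G_I}Y'_w\ge\sigma_I|I^\circ|-\Theta_I,\qquad \sum_{w\in\mathcal G_I}h(X_w,Y'_w)\le28\,\Theta_I .$$

*Proof.* All sums here are over $\mathcal G_I$. Let $b$ be a point of $\mathcal B_I(\sigma_I|I^\circ|)$ nearest to $Y$. Since $b$ fits the simulated profile, Lemma 4.3 gives

$$\sum(Y_w-Y'_w)\le\sum(Y_w-b_w)_+\le V_I(Y).$$

Hence $\sum Y'_w\ge\sum\min(Y_w,b_w)\ge\sigma_I|I^\circ|-V_I(Y)$. For the second claim, (4) gives $h(X_w,Y'_w)\le2h(X_w,Y_w)+2(Y_w-Y'_w)$. Sum this over $w$. □

**Lemma 5.3 (Main schedule).** *The expected energy of the main schedule is at most $\mathrm{OPT}(m)+CK_p(z)\ln M$.*

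*Proof.* A window $w\in\mathcal G_I$ with $Y'_w>0$ runs for time $Y'_w/\sigma_I$ at speed $r\sigma_I$, where $r=X'_w/Y'_w\in[0,4]$. The function $r^p-pr+p-1$ vanishes to second order at $r=1$. So, on $[0,4]$,

$$r^p\le pr-(p-1)+C\,h(r,1).$$

We also have $X'_w\le X_w$ and $h(X'_w,Y'_w)\le h(X_w,Y'_w)$. By Lemma 5.2, the energy used in $I^\circ$ is at most

$$\sigma_I^{p-1}\Big[p\,X(\mathcal G_I)-(p-1)\sigma_I|I^\circ|+C\,\Theta_I\Big].$$

The cores partition $\{\sigma>0\}$, and $\sigma_w=\sigma_I$ for $w\in\mathcal G_I$. Summing over $I$ and taking expectations gives the bound

$$p\sum_wm_w\sigma_w^{p-1}-(p-1)\int\sigma^p+C\sum_I\sigma_I^{p-1}\Lambda_I .$$

Now apply Lemma 3.1 and (10). □

**Lemma 5.4 (Leftover work).** *The auxiliary processors increase the expected energy by at most $CK_p(z)\ln M+C\kappa_p(2)$.*

*Proof.* Let $\ell_i$ be the work rejected by processor $i$, and put $\lambda=2^i$ and $U=U_\lambda$. The vector offered to processor $i$ is at most $L$, and $L\le X$. By Lemma 4.3,

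$$\ell_i\le L(U)+D_{U,4\lambda}(X).$$

The windows contained in $U$ are those in groups with $\sigma_I>\lambda$. For these, $L_w\le4h(X_w,Y'_w)$ by (4). Lemma 5.2 and (8) therefore give $\mathbf EL(U)\le Ck_\lambda\ln M$.

For the second term, apply Lemma 4.1 to the penalty $D_{U,\lambda}$, and call the resulting vector $\tilde Y$. It is used only in the analysis. By (4),

$$D_{U,4\lambda}(X)\le D_{U,4\lambda}(4\tilde Y)+\sum_w(X_w-4\tilde Y_w)_+\le4D_{U,\lambda}(\tilde Y)+4\sum_wh(X_w,\tilde Y_w).$$

The expectation of the right side is at most $-56\ln\pi(U,\lambda)$. With (9), we obtain

$$\mathbf E\ell_i\le C\big(k_{2^i}\ln M+\Pr[s_{\max}>2^i]\big). \tag{11}$$

Consider a time $t$ at which some auxiliary processor is busy, and let $i$ be the highest such index. Then $\sigma(t)\le2^i$, so the main schedule has speed at most $4\cdot2^i$. The total speed is at most $12\cdot2^i$.

Processor 0 is busy for time at most 1, and processor $i\ge1$ for time at most $\ell_{i-1}/(4\cdot2^i)$. The added energy is therefore at most $C+C\sum_{i\ge0}2^{i(p-1)}\ell_i$. By (11) and geometric summation, its expectation is at most

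$$C+CK_p(z)\ln M+C\,\mathbf Es_{\max}^{p-1}.$$

Clearly $\mathbf Es_{\max}^{p-1}\le\kappa_p(2)$. Since $n\ge1$, the instance $Z$ contains a job of requirement at least 1 with constant probability. Hence $\kappa_p(2)$ is bounded below by a positive constant, and it absorbs the first term. □

**Theorem 2.** *For every workload $m$ there is a deterministic on-line algorithm such that, for every $p>1$,*
$$\mathbf E\,\mathrm{ALG}(X)\le\mathrm{OPT}(m)+C\ln(n+T)\,\kappa_p(2).$$
*The constant $C$ depends only on $p$. In particular, $\mathbf E\,\mathrm{ALG}(X)-\mathbf E\,\mathrm{OPT}(X)\le C\ln(n+T)\,\kappa_p(2)$.*

*Proof.* Draw the plan from the law of $Z$ conditioned on being typical, independently of the input. This does not involve $p$. Lemma 5.1 gives $\mathbf EK_p(z)\le2\kappa_p(2)$, so Lemmas 5.3 and 5.4 prove the bound for this randomized algorithm.

To remove the randomness, run in each slot at the average of its speed, taken over the slot and over the plan. This average is finite, because typical plans have bounded total. It depends only on the work already released. Averaging preserves (1) and does not increase the expected energy.

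The last assertion follows because $\mathbf E\,\mathrm{OPT}(X)\ge\mathrm{OPT}(m)$, by Theorem 1. □

### 5.3 Other Requirements, and Tightness

Write $A\preceq A'$ if $\mathbf Ef(A)\le\mathbf Ef(A')$ for every convex $f$.

**Corollary 5.5.** *Let the input $\hat X$ have independent coordinates with $\hat X_w\preceq X_w$. Then some on-line algorithm has expected energy at most $\mathrm{OPT}(m)+C\ln(n+T)\kappa_p(2)$, and $\mathbf E\,\mathrm{OPT}(\hat X)\ge\mathrm{OPT}(m)$.*

*Proof.* By Strassen's theorem [17], $\hat X_w\preceq X_w$ implies a coupling with $\mathbf E[X_w\mid\hat X_w]=\hat X_w$. On learning $\hat X_w$, generate $X_w$ from this coupling and give it to the algorithm of Theorem 2. Run at the expected speed of that algorithm, given the real input so far.

Since (1) is linear, $\hat X$ fits this profile almost surely. On the exceptional null set, raise the speed whenever a deadline requires it. Jensen's inequality bounds the energy. The last claim holds because OPT is convex. □

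The hypothesis holds if $\hat X_w$ has mean $m_w$ and is a sum of independent variables in $[0,1]$. It also holds for a Poisson number of independent, identically distributed such variables. Indeed, each of the following steps increases a variable in the order $\preceq$: replacing a $[0,1]$ variable by a Bernoulli one with the same mean, replacing a Bernoulli variable by a Poisson one, and replacing unit jobs by exponential ones.

We can also compare the on-line and off-line costs of randomness directly. Put $\Gamma(\tau)=\mathbf E\,\mathrm{OPT}(X^\tau)-\mathrm{OPT}(m)$.

**Corollary 5.6.** *For every $p>1$ and every workload with $n\ge2$, some on-line algorithm satisfies*
$$\Gamma(1)\le\mathbf E\,\mathrm{ALG}(X)-\mathrm{OPT}(m)\le C\ln(n+T)\,\Gamma(4).$$

*Proof.* The first inequality holds for every algorithm. By Theorem 1, some $u\in[2,4]$ has $\kappa_p(u)\le C\,\Gamma(4)$. Keeping each job with probability $2/u$ and multiplying its requirement by $u/2$ shows that $X_w\preceq X_w^{u/2}$. Apply Corollary 5.5 with $u/2$ as the unit of work. □

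**Theorem 3.** *Let $p=2$. For all large $T$ there is a workload with $n=3T$ on which every on-line algorithm, even a randomized one, has*
$$\mathbf E\,\mathrm{ALG}(X)-\mathbf E\,\mathrm{OPT}(X)=\Omega\big(\ln(n+T)\,\kappa_2(2)\big).$$

*Proof.* Take equal slots, and rescale time so that they have length 1. This multiplies both sides by the same factor. Give the window $[0,T)$ mean $2T+1$, and give $[i,T)$ mean 1 for $1\le i<T$. All other means are 0. The optimal profile of $m$ is the constant 3, so $\mathrm{OPT}(m)=9T$.

Let $X_i$ be the work released at time $i$. Let $S_t$ be the work that the algorithm does in $[t,t+1)$. Its energy is at least $\sum_tS_t^2$. We have $\sum_tS_t=\sum_iX_i$, and $S_t$ is independent of $X_i$ for $i>t$. Hence, for $i\ge1$,

$$\sum_{t\ge i}\mathrm{Cov}(S_t,X_i)=\mathrm{Var}\,X_i=2.$$

The inequalities of Bessel and Cauchy now give

$$\sum_t\mathrm{Var}\,S_t\ge\sum_{i\ge1}\sum_{t\ge i}\frac{\mathrm{Cov}(S_t,X_i)^2}2\ge\sum_{i=1}^{T-1}\frac2{T-i}\ge2\ln T .$$

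Also $\sum_t(\mathbf ES_t)^2\ge9T$. Thus $\mathbf E\,\mathrm{ALG}(X)\ge9T+2\ln T$.

Now consider $X^u$ with $0<u\le2$. Every critical interval has the form $[T-\ell,T)$. Let $W_\ell$ be the work contained in this interval. If the interval is critical, then its speed is at most $W_\ell/\ell$, and $W_\ell/\ell\ge W_T/T$.

For $\ell<T$, the last inequality forces $W_\ell\ge2\ell$ or $W_T\le2T$. We have $\mathbf Ee^{\theta X^u_w}=\exp(m_w\theta/(1-u\theta))$. Chernoff's bound with $\theta=\pm1/8$ shows that one of the two events occurs with probability at most $2e^{-\ell/20}$. Since $\mathbf E(W_\ell/\ell)^2\le5$ for $\ell<T$, Cauchy's inequality gives

$$\kappa_2(u)\le3+\sum_{\ell\ge1}\sqrt{10\,e^{-\ell/20}}=O(1),$$

uniformly in $u$ and $T$. By Theorem 1, $\mathbf E\,\mathrm{OPT}(X)=9T+O(1)$, and the theorem follows. □

## 6 The Number of Critical Intervals

In this section there are $T=n$ equal slots. The workload has *bounded density*, meaning that $m_w\le\varphi/n$ for all $w$, where $\varphi$ is a constant. Fix $\tau\in\{1,2\}$. Implied constants may depend on $\varphi$ and $p$, and $\tilde O$ hides powers of $\ln n$.

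Let $\bar s$ be the optimal profile of $m$, and put $\bar U_\lambda=\{\bar s>\lambda\}$. The regions $U_\lambda$ now refer to $X^\tau$.

For a set $\mathcal S$ of windows, let $N(\mathcal S)$ be the number of jobs of $X^\tau$ with windows in $\mathcal S$. Put $\xi(\mathcal S)=X^\tau(\mathcal S)/\tau-N(\mathcal S)$, and define $\xi(U)$ for regions in the usual way. Apply Lemma 3.2 with $\psi(s)=\int_\mu^{2\mu}\mathbf 1_{\{s>\lambda\}}\,d\lambda/\lambda$. Since $\mathbf E\xi(\bar U_\lambda)=0$,

$$\mathbf E\,\#\{I:\mu<s_I\le2\mu\}=\int_\mu^{2\mu}\mathbf E\big[\xi(U_\lambda)-\xi(\bar U_\lambda)\big]\frac{d\lambda}\lambda . \tag{12}$$

There are $n^{O(c)}$ pairs of regions $A,B$ with at most $c$ components each. By Bernstein's inequality and a union bound, the following holds with probability $1-n^{-a}$, for any fixed $a$. For all $c\ge1$, all such pairs, and $\mathcal S=\mathcal S(A,B)$,

$$|X^\tau(\mathcal S)-m(\mathcal S)|+|\tau N(\mathcal S)-m(\mathcal S)|=O\Big(\sqrt{m(\mathcal S)\,c\ln n}+c\ln n\Big). \tag{13}$$

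We also require (13), with $c=1$, for the $n$ sets consisting of all windows up to a given length. Call this the *regular event*.

The quantities $K$, $K_p$ and $|\xi|$ are bounded by polynomials in $n$, the number of jobs and their total requirement. So, when $a$ is large enough, the complement of the regular event contributes $O(1)$ to each expectation below.

**Lemma 6.1 (Components).** *On the regular event, all optimal speeds are $O(n\ln n)$. For every $\lambda>0$, the regions $U_\lambda$ and $\bar U_\lambda$ have $O((1+n/\lambda)\ln n)$ components.*

*Proof.* Every window $I$ has $m(I)\le\varphi n|I|^2$. A component of $\bar U_\lambda$ has $m(I)>\lambda|I|$, so its length exceeds $\lambda/(\varphi n)$.

By (13), $X^\tau(I)\le2\varphi n|I|^2+O(\ln n)$. Since $|I|\ge1/n$, this bounds the speeds. It also shows that a component of $U_\lambda$ has length either $\Omega(\lambda/n)$ or at most $\varepsilon=O(\ln n/\lambda)$. There are $O(n/\lambda)$ components of the first kind.

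Each component of the second kind contains a job whose window has length at most $\varepsilon$. These windows have total mean at most $\varphi n\varepsilon$. By (13), they receive $O(n\varepsilon+\ln n)$ jobs. □

Put $d_\lambda=(1+n/\lambda)\ln^2n$. Let $\beta(\lambda,\delta)$ be the total mean of the windows with $(1-\delta)\lambda<\bar s_w\le(1+\delta)\lambda$.

**Lemma 6.2 (Localization).** *On the regular event, for all $\lambda>0$ and $0<\delta\le1/2$,*
$$m\big(\mathcal S(U_\lambda,\bar U_{(1-\delta)\lambda})\big)+m\big(\mathcal S(\bar U_{(1+\delta)\lambda},U_\lambda)\big)=O(d_\lambda/\delta^2), \tag{14}$$
$$|\xi(U_\lambda)-\xi(\bar U_\lambda)|=O\Big(d_\lambda/\delta+\sqrt{d_\lambda\,\beta(\lambda,\delta)}\Big). \tag{15}$$

*Proof.* Let $\mathcal S_1,\mathcal S_2$ be the two sets in (14). Applying (2) to both $X^\tau$ and $m$ gives

$$m(\mathcal S_1)\le(1-\delta)X^\tau(\mathcal S_1),\qquad m(\mathcal S_2)\ge(1+\delta)X^\tau(\mathcal S_2).$$

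So each $X^\tau(\mathcal S_i)$ deviates from its mean by $\Omega(\delta\,m(\mathcal S_i))$. By Lemma 6.1, we may apply (13) with $c\ln n=O(d_\lambda)$, and (14) follows.

Next,

$$\xi(U_\lambda)-\xi(\bar U_\lambda)=\xi(\mathcal S(U_\lambda,\bar U_\lambda))-\xi(\mathcal S(\bar U_\lambda,U_\lambda)).$$

Every window in these two sets either lies in $\mathcal S_1\cup\mathcal S_2$ or is counted by $\beta(\lambda,\delta)$. Now (13) and (14) give (15). □

**Theorem 4.** *Consider $n$ equal slots, a workload of bounded density, and $\tau\in\{1,2\}$.*

*(a) $\mathbf EK(X^\tau)=\tilde O(\sqrt n)$. For $p\ge4/3$, we have $\kappa_p(\tau)=\tilde O(n^{p-2/3})$, and the algorithm of Theorem 2 satisfies*
$$\mathbf E\,\mathrm{ALG}(X)\le\big(1+\tilde O(n^{-2/3})\big)\,\mathbf E\,\mathrm{OPT}(X).$$

*(b) If $\bar s=\Omega(n)$ everywhere, then $\mathbf EK(X^\tau)=\tilde O(n^{1/3})$.*

*(c) If, in addition, $\bar s$ takes $O(1)$ distinct values, then $\mathbf EK(X^\tau)=\tilde O(1)$. For every $p>1$, the ratio in (a) improves to $1+\tilde O(1/n)$.*

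*Proof.* (a) Fix $\mu$ with $\sqrt n\le\mu=O(n\ln n)$, and fix $\delta\le1/2$. A given window is counted by $\beta(\lambda,\delta)$ on a set of $\lambda$ whose $d\lambda/\lambda$-measure is $O(\delta)$. For $\lambda\le2\mu$, only windows with $\bar s_w\le3\mu$ are counted. By (2), their total mean is at most $3\mu$. Hence

$$\int_\mu^{2\mu}\beta(\lambda,\delta)\,\frac{d\lambda}\lambda=O(\delta\mu).$$

By (12), (15) and Cauchy's inequality, the expected number of critical intervals with speed in $(\mu,2\mu]$ is $O(d_\mu/\delta+\sqrt{d_\mu\delta\mu})$. Choosing $\delta=\min(1/2,(d_\mu/\mu)^{1/3})$ makes this

$$O\big(d_\mu+d_\mu^{2/3}\mu^{1/3}\big)=\tilde O\big(n^{2/3}\mu^{-1/3}\big). \tag{16}$$

Each critical interval with speed at most $\sqrt n$ has in its group a job whose window is not contained in $U_{\sqrt n}$. By (2), all such jobs have total requirement at most $\sqrt n$. By (13), there are $\tilde O(\sqrt n)$ of them.

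Summing over the $O(\ln n)$ dyadic values of $\mu$ gives the bound on $K$. With the weights $\mu^{p-1}$, the same sum gives $\kappa_p(\tau)=\tilde O(n^{p-2/3})$ when $p\ge4/3$. Since $\mathbf E\,\mathrm{OPT}(X)\ge\mathrm{OPT}(m)\ge n^p$, Theorem 2 gives the ratio.

(b) Suppose $\bar s\ge\gamma n$, and take $\lambda=\gamma n/2$ and $\delta=1/2$ in (14). Then $\bar U_{(1+\delta)\lambda}=[0,1)$. So, by (13), only $\tilde O(1)$ jobs have windows not contained in $U_\lambda$. For the higher speeds, (16) is $\tilde O(n^{1/3})$.

(c) As in (b), only the range $\gamma n/2\le\lambda=O(n\ln n)$ remains, and there $d_\lambda=\tilde O(1)$. Let $\lambda\rho(\lambda)$ be the distance from $\lambda$ to the nearest value of $\bar s$.

If $\rho\ge n^{-1/2}$, take $\delta=\min(\rho,1)/2$. Then $\beta=0$, and (15) is $\tilde O(1/\delta)$. Its integral against $d\lambda/\lambda$ is $\tilde O(1)$.

The other values of $\lambda$ have $d\lambda/\lambda$-measure $O(n^{-1/2})$. For these, take $\delta=n^{-1/2}$, so that (15) is $\tilde O(\sqrt n)$.

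Thus (12) gives $\mathbf EK=\tilde O(1)$. Lemma 6.1 then gives $\kappa_p(\tau)=\tilde O(n^{p-1})$, and Theorem 2 gives the ratio. □

The exponent in (b) is familiar from the number of vertices of the concave majorant of a noisy concave function [8]. That problem corresponds to jobs with a common arrival time.

**Example 1.** Let all windows have the same mean. Then $\bar s=n$ everywhere, so part (c) applies. The expected number of critical intervals is polylogarithmic, and the on-line ratio is $1+\tilde O(1/n)$. The Average Rate heuristic of [19] does not approach ratio 1 here. Its mean speed at time $t$ is asymptotic to $2n(-t\ln t-(1-t)\ln(1-t))$, which is not constant in $t$.

**Example 2.** In the right half of the time axis, choose $\lfloor\sqrt n/4\rfloor$ blocks of $\lfloor\sqrt n\rfloor$ slots each, separated by unused slots. Give mean $1/n$ to every window inside a block. Spread the remaining mean evenly over the windows of the left half. This workload has bounded density, and each block contains a critical interval with constant probability. So the bound on $K$ in part (a) is tight up to logarithms.

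## 7 Conclusion

For Poisson workloads with known rates, critical intervals measure the cost of randomness. Off-line, with exponential requirements, they determine it exactly. On-line, a logarithmic number of jobs per critical interval of a half-sample is always enough, and for $p=2$ that many are sometimes necessary. Theorem 2 also bounds the optimal on-line policy for each $p$, since that policy is no worse than ours.

Our algorithm evaluates the high-dimensional recurrence of Lemma 4.1, and we have not shown that its guarantee can be attained in polynomial time. We also do not know whether $\kappa_p(2)$ can be replaced by $\kappa_p(1)$ in Theorem 2, and we have not proved lower bounds matching the ratios in Theorem 4. Finally, it would be useful to treat dependent arrivals, and rates that must be learned from past instances.

## References

[1] É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson. Learning augmented energy minimization via speed scaling. *NeurIPS*, 2020.

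[2] N. Bansal, D. Bunde, H.-L. Chan, and K. Pruhs. Average rate speed scaling. *Algorithmica* 60, 2011.

[3] N. Bansal, H.-L. Chan, D. Katz, and K. Pruhs. Improved bounds for speed scaling in devices obeying the cube-root rule. *Theory of Computing* 8, 209–229, 2012.

[4] N. Bansal, T. Kimbrel, and K. Pruhs. Speed scaling to manage energy and temperature. *JACM* 54, 2007.

[5] S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025. arXiv:2509.21502.

[6] B. Gaujal, A. Girault, and S. Plassart. A discrete time Markov decision process for energy minimization under deadline constraints. Report hal-02391948.

[7] N. Gozlan, R. Herry, and G. Peccati. Transport inequalities for random point measures. arXiv:2002.04923, 2020.

[8] P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability* 16, 2011.

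[9] W. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly* 21, 1974.

[10] J. Jiang, W. Ma, and J. Zhang. Degeneracy is OK: logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996, 2022.

[11] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[12] G. Lueker. Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms* 29, 1998.

[13] K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6, 1996.

[14] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis* 1, 1991.

[15] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28, 2000.

[16] Y. Nakahira, A. Ferragut, and A. Wierman. Minimal-variance distributed deadline scheduling. arXiv:2004.12280, 2020.

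[17] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6, 1996.

[19] F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. *Proc. 36th FOCS*, 374–382, 1995.
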